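# When Short Proofs Do Not Help: A Square-Root Law for Statistical Provability

Claude

*Autonomous unpublished manuscript*

## Abstract

A prover that acts greedily on $\varepsilon$-accurate action values loses at most $2\varepsilon$ times its own average proof length (Sonoda et al., 2026). We ask whether this multiplier can be replaced by the average length $\ell$ of an optimal prover. For proof search with randomized actions it cannot, whatever the algorithm. With budget $B$ and $\varepsilon$-accurate optimal values for every deadline, the best possible gap is $\Theta(\min\{1,\varepsilon B,\sqrt{\varepsilon\ell}\})$. We then determine the minimax number of rollout labels, up to constants, for a given distribution of optimal proof lengths. It is governed by an upper quantile of that distribution. In dimension $d$ and with a large budget, gap $\delta$ costs $\Theta(\ell^{d+3}\delta^{-(2d+4)})$ success labels in the worst case, twice the usual nonparametric exponent. If each rollout also reports its length, the cost falls to $\Theta(\ell^{d+3}\delta^{-(d+3)})$. The lower bounds allow adaptive queries and history-dependent provers.

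## 1 Introduction

Many agentic theorem provers rank their next moves with a scorer trained on whether rollouts ended in a verified proof. Sonoda, Akiyama and Uezato (2026) analyze this pipeline through *statistical provability* $\mathrm{SP}_B^\pi$, the probability that a prover $\pi$ succeeds within $B$ verifier calls. If the optimal action values are learned to uniform accuracy $\varepsilon$, their greedy prover $\hat\pi$ satisfies

$$\mathrm{SP}_B^*-\mathrm{SP}_B^{\hat\pi}\le 2\varepsilon\,\mathrm{Len}_B^{\hat\pi},\tag{1}$$

where $\mathrm{Len}_B^{\hat\pi}$ is its average truncated proof length. With $n$ labels per depth, $\varepsilon$ is about $n^{-1/(d+2)}$.

One would like to conclude that workloads with short proofs are cheap to learn. However, the length in (1) belongs to the learned prover, and it may be close to $B$ when an optimal prover is fast. Sonoda et al. argue informally that this dependence cannot be removed, since an early error can make the rest of the proof long. This leaves open what a better learner could do. It could train with a shorter deadline, compare several deadlines, or choose its queries adaptively.

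We determine how much such a learner can gain. The obstruction is an exchange of quantifiers. Optimal values certify that *for each deadline some policy* does well. They do not certify that *one policy does well at every deadline*. A fast action and a slow decoy can therefore have identical values at all deadlines. Behind the decoy, the prover must choose between a short attempt that sometimes fails and a long attempt on which its estimation errors accumulate.

**Contributions.**

- We give matching upper and lower bounds on label complexity, one optimal proof-length distribution at a time (Theorem 3.1).
- We determine the minimax complexity under a bound on average length for three kinds of rollout label (Theorem 3.2). Success labels obey a square-root law, and recording rollout lengths saves a factor $\delta^{-(d+1)}$.
- We show that the square root is already present in the passage from approximate values to a prover (Proposition 3.3), and that restarts remove it (Corollary 4.1).

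## 2 Randomized Proof Search as a Reachability MDP

**Why randomized actions?** If every transition is deterministic, optimal success probabilities are $0$ or $1$. Labels are then noiseless, and greedy proving is exactly optimal once the uniform error is below $1/2$. The noise term and the rate $n^{-1/(d+2)}$ become relevant when an action has a random outcome, as when it samples a tactic from a language model and submits it to the verifier. The telescoping proof of (1) applies to that setting too. All our lower bounds concern this randomized version of the model.

**States and provers.** After $s$ calls, the search is either solved or at a point $X_s\in\mathcal Z$. The space $\mathcal Z$ consists of the cube $[0,1]^d$, $d\ge1$, with the sup metric, and five isolated points at distance $1$ from everything else. The actions are $+$ and $-$. The transition kernel may depend on the depth $s$, and $X_0\sim q_0$ is unsolved.

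Let $T$ be the time at which the proof is completed, with $T=\infty$ if this does not happen within $B$ calls. For a deadline $D\le B$, put $\mathrm{SP}_D^\pi=\mathbb P^\pi(T\le D)$ and $\mathrm{SP}_D^*=\sup_\pi \mathrm{SP}_D^\pi$.

**The teacher and its curve.** An *instance* is such an MDP together with a *teacher* $\pi^*$, a deterministic Markov policy that is optimal for deadline $B$ from every state. Its unsolved-mass curve and average truncated length are

$$S(h)=\mathbb P^{\pi^*}(T>h),\qquad \mathrm{Len}^*=\mathbb E^{\pi^*}[T\wedge B]=\sum_{h=0}^{B-1}S(h).$$

For $s<D\le B$, define

$$Q_{s,D}(x,a)=\sup_\pi\mathbb P^\pi(T\le D\mid X_s=x,A_s=a),$$
$$R_{s,D}(x,a)=\mathbb P^{\pi^*}(T\le D\mid X_s=x,A_s=a).$$

Thus $Q_{s,D}$ is the optimal action value at remaining horizon $D-s$. We have $R_{s,D}\le Q_{s,D}$, with equality at $D=B$.

**Three kinds of label.** A query names a depth $s$, a state $x$ and an action $a$. It is answered with fresh randomness in one of three ways.

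- A *full-budget label* is Bernoulli with mean $Q_{s,B}(x,a)$. This is the label used by the pipeline of Sonoda et al.
- A *deadline label* is Bernoulli with mean $Q_{s,D}(x,a)$, where the learner also chooses $D$.
- A *timed label* is the value of $T$ in a rollout that plays $a$ and then follows $\pi^*$. A full-budget label is the bit $\mathbf 1[T\le B]$ of this same rollout.

**Label complexity.** A learner knows a class $\mathcal M$ containing the instance. It makes at most $n$ adaptive queries and outputs a prover $\hat\pi$, possibly randomized and history-dependent. Its *gap* is $\mathrm{SP}_B^*-\mathbb E\,\mathrm{SP}_B^{\hat\pi}$. For the three kinds of label, we write $n_{\rm full}(\mathcal M,\delta)$, $n_{\rm dl}(\mathcal M,\delta)$ and $n_{\rm timed}(\mathcal M,\delta)$ for the least $n$ that guarantees gap at most $\delta$ throughout $\mathcal M$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$. They may change between occurrences.

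## 3 Minimax Limits of Action-Value Learning

**Assumption 3.1 (Regular instances).** For all $s<D\le B$ and both actions $a$, the functions $Q_{s,D}(\cdot,a)$ and $R_{s,D}(\cdot,a)$ are $1$-Lipschitz on $\mathcal Z$.

The condition on $R$ is used only to learn from timed labels. Our hard instances satisfy both conditions. Let $\mathcal M_S$ be the class of regular instances with curve $S$, and let $\mathcal M_\ell$ be the class of regular instances with $\mathrm{Len}^*\le\ell$.

**Theorem 3.1 (A quantile determines the label complexity).** *Let $S:\{0,\dots,B\}\to[0,1]$ be nonincreasing, with $S(3)=1$ and $p:=S(B)\le1/2$. For $0<\delta\le1/4$, put*

$$H_\delta=\min\{h:S(h)\le p+\delta\},\qquad N_\delta=H_\delta^{\,d+3}\,\frac{p+\delta}{\delta^{d+2}}.$$

*Then*

$$n_{\rm dl}(\mathcal M_S,2\delta)\le CN_\delta,\qquad n_{\rm dl}(\mathcal M_S,c\delta)\ge cN_\delta .$$

*The same bounds hold for $n_{\rm full}$ with $B$ in place of $H_\delta$.*

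**Quantile reading.** By time $H_\delta$, the teacher has collected all but $\delta$ of its eventual success probability. The upper bound comes from depth-wise regression and greedy proving at this single deadline. Up to constants, nothing is gained from other deadlines, adaptive queries, or the rest of the curve. The condition $S(3)=1$ says that the teacher needs at least four calls, which leaves room for the construction.

**Theorem 3.2 (Minimax rates under an average-length bound).** *Let $8\le\ell\le B$ and $0<\delta\le c$, and put $H=\min\{B,\ell/\delta\}$. Then*

$$n_{\rm full}(\mathcal M_\ell,\delta)\asymp(\ell+B\delta)\Big(\frac B\delta\Big)^{d+2},$$

$$n_{\rm dl}(\mathcal M_\ell,\delta)\asymp \ell\,\Big(\frac H\delta\Big)^{d+2},\qquad n_{\rm timed}(\mathcal M_\ell,\delta)\asymp H\Big(\frac \ell\delta\Big)^{d+2}.$$

**Square-root reading.** Suppose that every attempt ended within $\ell$ calls and that $n$ labels were spread over those depths. Up to logarithms, (1) would give the gap $\ell(\ell/n)^{1/(d+2)}$. Now suppose that $\ell$ bounds only the teacher's average. For $B\ge\ell/\delta$, solving the formula for $n_{\rm dl}$ gives

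$$\delta\asymp\sqrt{\ell\,(\ell/n)^{1/(d+2)}}.$$

The optimal rate is exactly the square root of the former one. The same loss occurs without any sampling.

**Proposition 3.3 (Decoding approximate values).** *Let $8\le\ell\le B$ and $0<\varepsilon\le1$. A decoder receives functions within $\varepsilon$ of every $Q_{s,D}$ in sup norm and outputs a prover. Up to universal constants, its minimax gap over $\mathcal M_\ell$ is*

$$\min\{1,\ \varepsilon B,\ \sqrt{\varepsilon\ell}\}.$$

*If it instead receives functions within $\varepsilon$ of every $R_{s,D}$, it can guarantee gap $8\varepsilon\,\mathrm{Len}^*$.*

**Proof ingredients.** The lower bound in Theorem 3.1 has three parts.

1. A *decoy* reproduces the values of the teacher's first action at every deadline, so any learner takes it half of the time.
2. The only nearly optimal route behind the decoy is a *ladder* of blocks. A mistake in one block raises the failure probability slightly. This makes the labels of the next block noisier and lets that block hide a larger mistake. The ladder produces loss of order $\delta$ even when $p=0$ and full-budget labels for optimal play are noiseless.
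3. An erasure argument shows that an adaptive learner remains ignorant of a constant fraction of every block at once.

Complete proofs are in Appendix A.

## 4 What the Bounds Say About Agentic Provers

**Short proofs need short training deadlines.** With full-budget labels, Theorem 3.1 depends on the curve only through $p$. A workload that the teacher solves in four calls can be as costly as one that takes all $B$ calls. Shortening the deadline replaces $B$ by $H_\delta$, and success labels allow no further improvement.

**Rollout lengths should be kept.** For $B\ge\ell/\delta$, timed labels save a factor of order $\delta^{-(d+1)}$ over deadline labels. They require no rollouts beyond those that produce full-budget labels. Proposition 3.3 explains the saving. The probabilities $R_{s,D}$ describe one policy at all deadlines, and from them one recovers (1), up to a constant, with the teacher's length as the multiplier.

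**Restarts are a second remedy.** The decoy is harmful because the first move cannot be undone.

**Corollary 4.1 (Restarts).** *Let $\ell\ge1$, $0<\delta\le1/4$ and $B\ge(\ell/\delta)\lceil\log_2(1/\delta)\rceil$. Suppose the prover may return to its initial state with fresh randomness, using at most $B$ calls in total. Then $C(\ell/\delta)^{d+3}\log(1/\delta)$ deadline labels suffice for failure probability at most $5\delta$ on $\mathcal M_\ell$.*

## 5 Light-Tailed and Heavy-Tailed Regimes

Take $L\ge4$, a small $\delta$, and a budget large enough that $p\le\delta$. Theorem 3.1 gives the following orders. Constants in the last row also depend on $\gamma$.

| Teacher's curve $S(h)$ | Deadline labels needed |
|---|---|
| $\mathbf 1[h<L]$ | $L^{d+3}\delta^{-(d+1)}$ |
| $\min\{1,e^{1-h/L}\}$ | $(L\log(1/\delta))^{d+3}\delta^{-(d+1)}$ |
| $\min\{1,(L/h)^\gamma\}$, $\gamma>1$ | $L^{d+3}\delta^{-(d+1)-(d+3)/\gamma}$ |

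**Light tails.** All three workloads have average length of order $L$. In the first two rows, that average predicts the cost up to logarithms.

**Heavy tails.** In the third row, rare long proofs change the exponent. As $\gamma\downarrow1$, it approaches the worst-case value $2d+4$.

## 6 Related Work

**Greedy policies and hitting times.** Loss bounds for approximately greedy policies are classical (Singh and Yee, 1994). Besides Sonoda et al. (2026), the closest work is Hansson and Wahlberg (2026). For stochastic shortest paths, they bound the loss by the implemented policy's hitting time and show that this bound is sharp for the greedy rule. They also obtain a bound in terms of the optimal value when stage costs exceed the errors. Our timed-label upper bound uses that cancellation, which is related to pessimism in offline learning (Jin et al., 2021). Neither they nor Sonoda et al. give lower bounds over all decoders or learners.

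**Deadlines and restarts.** Planning with a shortened horizon to limit error is an established idea (Petrik and Scherrer, 2008; Jiang et al., 2015). Naderian et al. (2021) learn the optimal reachability values for all deadlines and argue that these need less accuracy than discounted values. Proposition 3.3 identifies a limitation of that family under random transitions. Corollary 4.1 applies the fixed-cutoff restarts of Luby et al. (1993).

**Sample complexity.** Dimitrakakis and Lagoudakis (2008) give upper bounds for rollout sampling with Hölder action values. The exponent $d+2$ is known to be necessary for estimating Lipschitz action values (Zhao and Lai, 2023). Chen et al. (2023) show that learners for stochastic shortest paths cannot adapt to an unknown optimal hitting time. In their setting, which has transition samples, a known bound on that time removes the obstruction. In ours, the learner knows the entire hitting-time distribution and the obstruction remains.

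**Positioning.** We use the performance-difference identity (Kakade and Langford, 2002) and standard bump constructions and Hellinger inequalities (Tsybakov, 2009). The argument that unseen expert actions stay uniformly distributed follows Rajaraman et al. (2020). To our knowledge, the all-deadline decoy, the noise-amplifying ladder and the resulting minimax rates are new.

## 7 Conclusion

The learned prover's length in (1) cannot be replaced by the optimal prover's length. With success labels, the relevant property of a workload is a quantile of its proof lengths, and a bound on the average yields only a square-root rate. Timed labels restore a guarantee that is linear in the optimal average length.

**Limitations.** The lower bounds use random transitions, irreversible moves and depth-dependent dynamics. The learner sees labels but not the transitions or the teacher's actions. Constants are not optimized in $d$, and no margin condition is imposed.

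**Future work.** It remains open how a margin condition changes the quantile formula, and how much partial backtracking is needed to match the effect of restarts.

## A Technical Details

We first prove the upper bounds, then a lemma shared by the statistical lower bounds, and finally the stated results.

### A.1 Two upper bounds

**Sampling scheme.** Let $q$ put mass $1/2$ uniformly on the cube and $1/10$ on each isolated point. Every closed ball of radius $r\le1$ has mass at least $r^d/10$.

Fix a deadline $D$. At each depth $s<D$, draw $N$ states from $q$ and collect $m$ responses for each action at each state. Score $(x,a)$ by the average response for $a$ at the sampled state nearest to $x$, and act greedily. This uses $2DNm$ labels. For fixed $x$, the distance $\rho$ to the nearest sample satisfies

$$\mathbb E\rho\le\int_0^\infty e^{-Nr^d/10}\,dr\le(10/N)^{1/d}=:\eta .$$

The test state $X_s$ depends only on training data from depths below $s$. Hence a bound in expectation over the depth-$s$ data that holds for each fixed $x$ also applies at $X_s$. Expectations under $\hat\pi$ below include the training data.

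**Telescoping.** Let $G$ be a payoff determined by $T\wedge(D+1)$. Let $W_s(x,a)$ be its expected value when $a$ is played at $(s,x)$ and a Markov policy $\pi$ is followed afterwards. Comparing the provers that switch from $\hat\pi$ to $\pi$ at depths $s$ and $s+1$ gives

$$\mathbb E^{\pi}G-\mathbb E^{\hat\pi}G=\sum_{s<D}\mathbb E^{\hat\pi}\Big[\mathbf 1[T>s]\big(W_s(X_s,\pi_s(X_s))-W_s(X_s,A_s)\big)\Big].\tag{2}$$

**Proposition A.1 (Success labels).** *Let $\bar p\ge1-\mathrm{SP}_D^*$ and $0<\delta\le1$. With at most $CD^{d+3}(\bar p+\delta)\delta^{-(d+2)}$ labels of deadline $D$, the scheme achieves $\mathbb E\,\mathrm{SP}_D^{\hat\pi}\ge\mathrm{SP}_D^*-\delta$.*

*Proof.* Put $z_s(x)=1-\max_aQ_{s,D}(x,a)$. Fix $x$ and condition on its nearest sample $x'$. Let $b$ and $b+g$, with $g\ge0$, be the two values of $1-Q_{s,D}(x',\cdot)$. If $g>0$, Chebyshev's inequality bounds the probability of choosing the worse action by $(2b+g)/(mg^2)$. The expected regret at $x'$ is therefore at most

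$$\min\Big\{g,\ \frac{2b}{mg}+\frac1m\Big\}\le\sqrt{2b/m}+1/m .$$

The last bound is trivial for $g=0$. Moving from $x'$ to $x$ adds at most $2\rho$. Also $b\le z_s(x)+\rho$ and $\sqrt{2\rho/m}\le\rho+1/(2m)$. So the expected regret at $x$ is at most $3\eta+2/m+\sqrt{2z_s(x)/m}$.

Let $y=\mathrm{SP}_D^*-\mathbb E\,\mathrm{SP}_D^{\hat\pi}\ge0$. From $(s,x)$, every prover misses the deadline with probability at least $z_s(x)$. Thus

$$\mathbb E^{\hat\pi}\big[\mathbf 1[T>s]\,z_s(X_s)\big]\le\mathbb P^{\hat\pi}(T>D)\le\bar p+y.$$

Apply (2) with $G=\mathbf 1[T\le D]$ and $\pi$ optimal for deadline $D$. Jensen's inequality gives

$$y\le D\big(3\eta+2/m+\sqrt{2\bar p/m}+\sqrt{2y/m}\big).$$

Since $D\sqrt{2y/m}\le y/2+D^2/m$, we obtain

$$y\le6D\eta+2D\sqrt{2\bar p/m}+6D^2/m .$$

Take $N=\lceil10(18D/\delta)^d\rceil$ and $m=\lceil72D^2(\bar p+\delta)/\delta^2\rceil$. The three terms are then at most $\delta/3$, $\delta/3$ and $\delta/12$. ∎

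For timed labels, fix $0<\lambda\le1$ and set

$$D=\min\{B,\lfloor1/\lambda\rfloor\},\qquad G=\mathbf 1[T\le D]+\lambda\,(D-(T\wedge D))\in[0,2].$$

The teacher's action values for this payoff are

$$W_s=R_{s,D}+\lambda\sum_{t=s+1}^{D-1}R_{s,t}.\tag{3}$$

**Proposition A.2 (Timed labels).** *Suppose that, with $\pi=\pi^*$, the $s$-th summand in (2) is at most $\lambda\,\mathbb P^{\hat\pi}(T>s)$ for every $s<D$. Then the gap is at most $2\lambda\,\mathrm{Len}^*$. The scheme with responses $G$ meets this condition using at most $CD\lambda^{-(d+2)}$ timed labels.*

*Proof.* The right side of (2) is at most $\lambda\mathbb E^{\hat\pi}[T\wedge D]$. The left side equals

$$1-S(D)-\mathbb P^{\hat\pi}(T\le D)-\lambda\mathbb E^{\pi^*}[T\wedge D]+\lambda\mathbb E^{\hat\pi}[T\wedge D].$$

The learned prover's length cancels, so the gap is at most $S(D)-S(B)+\lambda\,\mathrm{Len}^*$. If $D=B$, the first difference vanishes. Otherwise $S(D)\le\mathrm{Len}^*/(D+1)\le\lambda\,\mathrm{Len}^*$.

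By (3), $W_s$ is $2$-Lipschitz. The responses have variance at most $1$, so each score has expected absolute error at most $2\eta+m^{-1/2}$. Greedy regret is at most the sum of the two score errors. Its expectation is at most $\lambda$ for $N=\lceil10(8/\lambda)^d\rceil$ and $m=\lceil16/\lambda^2\rceil$. ∎

### A.2 Blocks with hidden signs

Name the isolated points `fast`, `early`, `slip`, `safe` and `dead`. The state `dead` is absorbing, and every transition left unspecified leads to it.

A *block* with parameters $(h,r,\omega)$, where $0<r\le1/4$ and $0<\omega\le1$, occupies $h$ consecutive depths. Divide the cube into $J^d$ equal cells, with $J=\lfloor1/(4r)\rfloor\ge1/(8r)$. Each pair of a depth and a cell is a *site*, and each site $i$ carries a sign $\sigma_i\in\{+,-\}$. For $(s,x)$ in site $i$, put

$$\psi(x)=\min\{1,\ 4J\operatorname{dist}(x,\text{boundary of its cell})\},\qquad w(s,x,a)=\psi(x)\,\mathbf 1[a\ne\sigma_i].$$

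The function $rw(s,\cdot,a)$ is $1$-Lipschitz, because $4Jr\le1$ and $\psi$ vanishes on cell boundaries. Also, $\psi=1$ on a fraction $2^{-d}$ of each cell.

A prover enters the block at a uniform point of the cube. At a cube point $x$, action $a$ *slips* with probability $\omega w(s,x,a)$. Without a slip, the next state is a fresh uniform point. After a slip, the state is `slip` until the block ends. The transition out of the last depth follows an *exit rule*, which depends only on whether a slip occurred at any of the $h$ depths.

**Lemma A.3 (Simultaneous ignorance).** *Consider a random instance with blocks $(h_k,r_k,\omega_k)$ on disjoint depths, with distinct lengths $h_k$ and independent uniform signs. The signs affect transitions only through slips. The instance may also depend on an independent bit $\theta$ that affects no answer. Suppose there are $f_k\in[0,3/4]$ and $r_k'\in(0,r_k]$ such that:*

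1. *the answer to a query at a cube point of block $k$ can be generated, without knowing the signs, from one Bernoulli variable with mean $1-f_k-r_k'w(s,x,a)$;*
2. *the laws of all other answers do not depend on the signs.*

*Let a learner make at most $n$ queries, where*

$$n\le2^{-16}\,8^{-d}\,h_k(f_k+r_k')\,r_k^{-(d+2)}\quad\text{for every }k.\tag{4}$$

*Then, on an extended probability space, there are a $\sigma$-field $\mathcal F$ and an event $E\in\mathcal F$ with $\mathbb P(E)\ge1/2$. The $\sigma$-field determines the learner's output and is independent of $\theta$. On $E$, for every $k$,*

$$\mathbb P(\text{no slip in block }k\mid\mathcal F,\ \text{the prover enters block }k)\le\exp(-2^{-d-3}\omega_kh_k).$$

*Proof.* We omit the index $k$ when discussing one block.

*One experiment per site.* Let $P^\sigma$ be the law of two independent bits $(Z_+,Z_-)$ with $\mathbb EZ_a=1-f-r'\mathbf 1[a\ne\sigma]$. One draw from $P^{\sigma_i}$ suffices to answer any query at site $i$. Indeed, use $Z_a$ with probability $\psi(x)$, and otherwise use a fresh Bernoulli$(1-f)$ bit.

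Write $\mathsf h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This quantity is subadditive over products, and total variation distance is at most $\mathsf h$. We have

$$\mathsf h^2(P^+,P^-)\le2\Big(\frac{r'^2}{f+r'}+\frac{r'^2}{1-f}\Big)\le\frac{10r^2}{f+r'}.$$

Put $\tau=1/36$ and $m=\lfloor\tau^2(f+r')/(10r^2)\rfloor$. The two $m$-fold products are within $\tau$ in total variation. Hence there are probability laws $\Lambda,\Lambda^+,\Lambda^-$ with

$$(P^\pm)^{\otimes m}=(1-\tau)\Lambda+\tau\Lambda^\pm .$$

*Erasure.* Mark each site independently with probability $\tau$. At a marked site, reveal its sign and draw $m$ pairs from $\Lambda^{\sigma_i}$. At an unmarked site, draw them from $\Lambda$. Use these pairs for the first $m$ queries at the site. If the site is queried again, reveal its sign and use fresh draws from then on. The learner's transcript has the correct law.

Let $\mathcal F$ be generated by the marks, the drawn pairs, the revealed signs, and the auxiliary training randomness of the learner and the simulation. Every decision to reveal a sign depends only on information already exposed. So, given $\mathcal F$, the unrevealed signs are independent and uniform.

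A block has $I=hJ^d\ge h(8r)^{-d}$ sites. By (4), the number of its sites queried more than $m$ times is at most

$$\frac n{m+1}\le\frac{12960\,nr^2}{f+r'}\le\frac I4 .$$

More than half of its sites are marked with probability at most $2^I\tau^{I/2}=3^{-I}\le3^{-h}$. Since the lengths are distinct positive integers, these probabilities sum to at most $1/2$. Let $E$ be the event that no block has more than half of its sites marked. On $E$, at least a quarter of the signs in each block remain unrevealed.

*Test time.* Let $\alpha_s$ be the fraction of unrevealed signs at depth $s$. Given $\mathcal F$, those signs are independent of the test history up to the choice of $A_s$, because earlier transitions use only signs at earlier depths. A prover that has entered the block and not yet slipped is at a uniform point. With probability $2^{-d}\alpha_s$, that point has $\psi=1$ and an unrevealed sign, and the action is then wrong with probability $1/2$. The conditional slip probability is thus at least $2^{-d-1}\omega\alpha_s$. Multiply the complementary probabilities over the block and use $\sum_s\alpha_s\ge h/4$. ∎

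### A.3 Proof of Theorem 3.1

**Upper bounds.** For deadline labels, apply Proposition A.1 with $D=H_\delta$ and $\bar p=p+\delta$. Since $\mathrm{SP}_D^*\ge1-S(D)\ge\mathrm{SP}_B^*-\delta$, the gap is at most $2\delta$. For full-budget labels, take $D=B$ and $\bar p=p$.

**The decoy.** In this subsection write $H=H_\delta$. We have $H\ge4$ and $S(H-1)>p+\delta$. To *close* at depth $s$ means to become solved with probability $1-S(s+1)$ and `dead` otherwise. Let $\theta$ be a uniform sign.

- At a fixed initial state $x_0$, chosen among the isolated points other than `dead`, action $\theta$ leads to `fast` and action $-\theta$ leads to `early`.
- In `fast` at depth $s\ge1$, either action stays in `fast` with probability $S(s+1)/S(s)$ and otherwise solves the problem. Here $0/0=0$.
- In `early` at depth $1$, action $+$ stays and action $-$ enters the ladder defined below.
- In `early` at depths $2,\dots,H-2$, action $+$ stays and action $-$ closes.
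- In `safe` at positive depths, both actions stay, except that $-$ closes at depths $s\ge H-1$.

At a depth between $1$ and $H-1$, the optimal value of `safe` for deadline $D$ is

$$v(D)=(1-S(D))\,\mathbf 1[D\ge H]\le1-p.$$

**The ladder.** Let $M_0=2^{d+4}$. If $H-3\ge2M_0$, put $M=M_0$ and let $K$ be the largest integer with $2M_08^K\le H-3$. Otherwise put $M=1$ and $K=0$. In both cases $8^K\ge H/(64M_0)$. For $0\le k\le K$, set

$$h_k=M\,8^K4^{-k},\qquad\omega_k=8^{k-K},\qquad\Delta_k=\delta\,64^{-k},\qquad r_k=\omega_k\Delta_k=\delta\,8^{-K-k}.$$

Place the blocks consecutively from depth $2$, in the order $K,K-1,\dots,0$. Their total length is at most $H-3$, so the last exit arrives by depth $H-1$.

For $-1\le k\le K$, put $y_k=\sum_{j=k+1}^K\Delta_j$. Then $y_K=0$ and $\delta\le y_{-1}\le2\delta\le1/2$. The exit rules are as follows.

- With no slip in block $k$, go to `dead` with probability $y_k$ and to `safe` otherwise.
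- After a slip in block $k\ge1$, enter block $k-1$.
- After a slip in block $0$, go to `dead` with probability $y_{-1}$ and to `safe` otherwise.

**Values.** By backward induction, in block $k$ every cube point has optimal value $v(D)(1-y_k)$, and `slip` has value $v(D)(1-y_{k-1})$. Since $y_{k-1}-y_k=\Delta_k$, at cube points of block $k$ we have

$$Q_{s,D}(x,a)=v(D)\big(1-y_k-r_kw(s,x,a)\big).\tag{5}$$

Entering the ladder therefore has value $v(D)$. Staying in `early` has value $1-S(\min\{D,H-1\})$. The larger of the two is $1-S(D)$, which is also the value of `fast` at depth $1$. Consequently,

$$Q_{0,D}(x_0,+)=Q_{0,D}(x_0,-)=1-S(D)\quad\text{for every }D.$$

No deadline label depends on $\theta$, and only the labels in (5) depend on the site signs.

The teacher plays $\theta$ first, so its curve is $S$. Off that path, it enters the ladder when offered, plays the correct signs, and closes as late as possible. It is optimal for deadline $B$ from every state. On the cube, $R_{s,D}=Q_{s,B}\mathbf 1[D=B]$. Hence (5) gives Assumption 3.1, as the Lipschitz condition is automatic for pairs involving an isolated point. Every instance of the family lies in $\mathcal M_S$.

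**Information.** Apply Lemma A.3 with

$$f_k=p+(1-p)y_k\le3/4,\qquad r_k'=(1-p)r_k.$$

A label with mean (5) is the lemma's Bernoulli variable times an independent Bernoulli$(v(D)/(1-p))$ variable.

For $k<K$ we have $y_k\ge\Delta_k/64$, and for $k=K$ we have $r_K=\Delta_K$. Thus $f_k+r_k'\ge64^{-k}(p+\delta)/128$ for all $k$. It follows that

$$h_k(f_k+r_k')\,r_k^{-(d+2)}\ge\frac{8^{K(d+3)}\,2^{k(3d-2)}}{128}\cdot\frac{p+\delta}{\delta^{d+2}}\ge cN_\delta .$$

So (4) holds whenever $n$ is at most a sufficiently small constant times $N_\delta$.

**Loss.** We have $\omega_kh_k=M2^k$. Condition on $\mathcal F$, on the event $E$, and consider a prover that enters the ladder. If $M=M_0$, it slips in every block with probability at least $1-\sum_{k\ge0}e^{-2^{k+1}}>3/4$. If $M=1$, it does so with probability at least $1-e^{-2^{-d-3}}\ge2^{-d-4}$.

Given $\mathcal F$, the first action equals $-\theta$ with probability $1/2$. There are then two cases.

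- A prover that stays in `early` succeeds with probability at most $1-S(H-1)<1-p-\delta$.
- A prover that enters the ladder succeeds with probability at most $1-p$, whatever its pattern of slips. After slipping in every block, it succeeds with probability at most $(1-p)(1-\delta)\le1-p-\delta/2$.

In `fast`, and on the complement of $E$, the conditional success probability is at most $1-p=\mathrm{SP}_B^*$. The gap averaged over the family is therefore at least

$$\tfrac12\cdot\tfrac12\cdot2^{-d-4}\cdot\tfrac\delta2=2^{-d-7}\delta .$$

Some instance has at least this gap.

**Full-budget labels.** Use the same construction with $H=B$, and send `early` to `dead` at depths $s\ge2$. Both first actions still have value $1-p$ for deadline $B$, the only deadline that can be queried. Staying in `early` now loses $1-p\ge\delta$. The rest of the proof is unchanged. ∎

**The tie is inessential.** Let action $-\theta$ lead to `dead` with a small probability $\zeta>0$. The transcript law changes by at most $n\zeta$ in total variation, $\mathrm{SP}_B^*$ is unchanged, and no fixed prover improves. So the lower bound persists on instances where *every* optimal prover has curve $S$.

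### A.4 Proof of Theorem 3.2

Now $H=\min\{B,\ell/\delta\}$, and we take $\delta\le1/8$. Multiplying $\delta$ by a constant changes each claimed expression by a constant factor. It therefore suffices to prove upper bounds for gap $2\delta$ and lower bounds for gap $c\delta$.

**Upper bounds.** Monotonicity gives $S(D)\le\ell/D$, and $S(D)\le\ell/(D+1)$ if $D<B$.

- For full-budget labels, use Proposition A.1 with $D=B$ and $\bar p=\ell/B$.
- For deadline labels, use it with $D=\lfloor H\rfloor$ and $\bar p=\ell/D\ge\delta$. Here $S(D)-S(B)\le\delta$.
- For timed labels, use Proposition A.2 with $\lambda=\delta/\ell$.

**Lower bounds for success labels.** Put $p=\ell/(4B)$ and $H'=\min\{B,\,4+\lfloor\ell/(8\delta)\rfloor\}$. Define

$$S(h)=\begin{cases}1,&h\le3,\\ p+2\delta,&4\le h<H',\\ p,&h\ge H'.\end{cases}\tag{6}$$

Then $\sum_{h<B}S(h)\le4+\ell/4+\ell/4\le\ell$, so $\mathcal M_S\subseteq\mathcal M_\ell$. Moreover, $H_\delta=H'\ge H/8$ and $p+\delta\ge\ell/(4H)$. Theorem 3.1 gives the lower bounds for both $n_{\rm dl}$ and $n_{\rm full}$.

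**Lower bound for timed labels.** Set

$$r=\delta/\ell,\qquad h_0=\min\{B-1,\lceil M_0/r\rceil\},\qquad h_k=2^kh_0,\qquad \mu=\frac{\ell}{16h_0}.$$

We have $h_0\ge H/2\ge\ell/2$, so $\mu\le1$. Let $K$ be maximal with $\sum_{k\le K}h_k\le B-1$. Place blocks $(h_k,r,r)$ consecutively from depth $1$, in the order $0,\dots,K$.

The first call solves the problem with probability $1-\mu$ and otherwise enters block $0$, whatever the state and action. A block completed without a slip solves the problem with probability $3/4$. In every other case, the prover enters the next block, or `dead` after block $K$.

A slip only forfeits one chance of success. The teacher that plays the correct signs is therefore optimal for all deadlines, and $Q=R$. It enters block $k$ with probability $\mu4^{-k}$. If $k$ is the last block it enters, then $T\wedge B\le1+2^{k+2}h_0$. For $k=K$, this uses the maximality of $K$. Hence

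$$\mathrm{Len}^*\le1+8\mu h_0=1+\ell/2\le\ell .$$

A rollout from a cube point of block $k$ succeeds at the end of that block with probability $\tfrac34(1-rw(s,x,a))$. Given that it does not, the law of $T$ does not depend on $x$, $a$ or the signs. All other answers are also independent of the signs. So the instances are regular, and Lemma A.3 applies with $f_k=1/4$ and $r_k'=3r/4$. Condition (4) holds for $n\le cH(\ell/\delta)^{d+2}$.

Off $E$ the conditional gap is nonnegative. On $E$ there are two cases.

- Suppose $h_0=\lceil M_0/r\rceil$. After entering block $0$, the learned prover succeeds with probability at most $\sum_{k\ge0} e^{-2^{k+1}}<1/4$. The teacher succeeds with probability at least $3/4$. The average gap is at least $\mu/4\ge\delta/(128M_0)$.
- Otherwise $h_0=B-1<M_0/r$ and $K=0$. Put $\xi=2^{-d-3}rh_0\le2$. The prover slips with probability at least $1-e^{-\xi}\ge\xi/3$. The average gap is at least $\tfrac12\cdot\mu\cdot\tfrac34\cdot\tfrac\xi3=2^{-d-10}\delta$. ∎

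### A.5 Proof of Proposition 3.3

**Upper bounds.** By (2), greedy proving at deadline $D$ has gap at most $S(D)-S(B)+2\varepsilon D$. The choice $D=B$ gives $2\varepsilon B$. The choice $D=\min\{B,\lfloor\sqrt{\ell/\varepsilon}\rfloor\}$ gives $3\sqrt{\varepsilon\ell}$.

Given approximations of $R$, take $\lambda=4\varepsilon$. The claim is trivial if $\lambda>1$. Otherwise, (3) yields scores within $2\varepsilon$ of $W_s$, so each greedy step loses at most $\lambda$. Proposition A.2 gives gap $8\varepsilon\,\mathrm{Len}^*$.

**Lower bound.** Put $\delta=\tfrac18\min\{1,\varepsilon B,\sqrt{\varepsilon\ell}\}$ and $H=\min\{B,\ell/\delta\}$. Then $\varepsilon H\ge8\delta$. Use the decoy of Section A.3 for the curve (6).

Replace the ladder by a path through the single state `slip` at depths $2,\dots,H'-2$, ending in `safe`. Each depth of the path has an independent uniform sign, and the wrong action leads to `dead` with probability $\varepsilon$. The cube is unused. With the teacher defined as before, these instances lie in $\mathcal M_\ell$.

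Give the decoder the optimal values of the same construction with death probability $0$ on the path. These are within $\varepsilon$ of the true values, and they depend on neither $\theta$ nor the signs.

The prover takes the decoy with probability $1/2$. Staying in `early` then loses at least $\delta$. On the path, it dies with average probability

$$1-(1-\varepsilon/2)^{H'-3}\ge1-e^{-\delta/8}\ge\delta/16,$$

since $H'-3\ge H/32$. As $1-p\ge1/2$, the average gap is at least $\delta/64$. ∎

### A.6 Proof of Corollary 4.1

Put $D=\lfloor\ell/\delta\rfloor<B$ and $k=\lceil\log_2(1/\delta)\rceil$. Train $k$ independent provers by Proposition A.1, with $\bar p=1$ and accuracy $1/4$. This costs at most $CkD^{d+3}$ labels. Run each prover from $X_0$ for $D$ calls.

The scheme does not use $q_0$, so its guarantee holds for every fixed initial state $x$. With $z(x)=1-\max_aQ_{0,D}(x,a)$, the runs fail independently given $X_0=x$, each with probability at most $z(x)+1/4$. Since $\mathbb Ez(X_0)\le S(D)\le\delta$, Markov's inequality bounds the overall failure probability by

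$$\mathbb P(z(X_0)>1/4)+2^{-k}\le5\delta .\qquad∎$$
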